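# INTEGRATING INDEPENDENT NOISY CLUSTERINGS WITHIN A CONSTANT FACTOR OF THE BAYES ERROR

Claude

*Autonomous unpublished manuscript*

Consensus clustering integrates several clusterings of the same genes in the hope of approaching their true classification. We ask how close one can get without knowing how reliable the sources are. We assume independent genes, at most $q$ hidden classes, and experiments that are independent given the class. Suppose that each experiment, with probability at least $\gamma$, ignores a gene's class and places it according to a known background distribution. We then find a consensus that misplaces an expected fraction of at most $8\beta/\gamma+\varepsilon$ of the genes, where $\beta$ is the error of the best classifier that knows the whole model. Polynomially many genes suffice, no separation, rank or identifiability condition is needed, and the order $1/\gamma$ is optimal. Without background noise we obtain $3\beta+\varepsilon$ for a sufficiently large logarithmic number of repetitions of one experiment, and for Gaussian mixtures with identity covariance. The results are statistical: the method starts by fitting a mixture, which we do by exhaustive search.

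*Keywords:* data integration; consensus clustering; latent class models; Bayes error

## 1. Introduction

Clusterings obtained from different microarray experiments disagree, and the reliability of each is rarely known. Filkov and Skiena [1] proposed to integrate them by a median partition, which minimizes the total distance to the inputs. They observed that the median removes much of the noise made by random one element moves. They also asked for an objective way to tell when integration yields a more informative classification.

The median is now known to be APX-hard for three inputs [2], and their factor-2 approximation has been improved to $4/3$ [3] and recently to $1.21$ [4]. These guarantees concern the distance to the inputs. The purpose of integration, however, is to get close to the unknown true classification.

A natural standard for that purpose is an oracle which knows exactly how every class of genes behaves in every experiment. Its error rate is the *Bayes error* $\beta$. We cannot in general imitate the oracle by estimating its parameters, since models with different classes can produce identically distributed data. We show that a little random noise in the experiments nevertheless lets us compete with it.

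In this paper, for experiments that are independent given the class:

- We construct a consensus with error $O(\beta/\gamma)+\varepsilon$ when each experiment contains known background noise at rate at least $\gamma$. The factor does not depend on the numbers of classes, experiments or blocks, and it cannot be less than $1/\gamma$.
- We prove that two mixtures of product distributions which are close remain close when any fixed fraction, less than one, of this noise is removed. The loss is polynomial and independent of the dimension.
- We give a criterion of efficacy computed from an accurately fitted model. A small value shows that the consensus splits few true classes. A large average value is a lower bound, up to a factor depending on $\gamma$, on the Bayes error.
- Without background noise, we obtain error $3\beta+\varepsilon$ from $O(\log(q/\varepsilon))$ or more repetitions of one experiment. Order $\log q/\log\log q$ repetitions can be insufficient. The same upper bound holds for Gaussian mixtures with identity covariance.

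Section 2 describes the model. Section 3 states the problem and the main theorem, and reviews earlier work. Section 4 treats the removal of noise, and Section 5 gives the algorithm and the criterion. Repeated experiments are the subject of Section 6. Section 7 lists open questions.

## 2. Comparing a Consensus with the Truth

There are $n$ genes and $k$ experiments. Independently for each gene, a class $Z$ is drawn with probabilities $w_1,\ldots,w_q$. Given $Z=c$, the outcomes $X_1,\ldots,X_k$ of the experiments are independent, and $X_p$ has distribution $\mu_{cp}$ on $\{1,\ldots,L\}$. We call $X=(X_1,\ldots,X_k)$ the *profile* of the gene. The *law* of the model is the distribution of $X$,

$$P=\sum_c w_cP_c,\qquad P_c=\mu_{c1}\otimes\cdots\otimes\mu_{ck}.$$

Each experiment partitions the genes by their outcomes, and the classes form the true partition $\pi^*$. This is the latent class model, used for observers by Dawid and Skene [5] and for clusterings by Topchy et al. [6]. The blocks of an experiment need not correspond to classes.

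We write $\int$ for sums over outcomes and $\|\cdot\|$ for the $L^1$ norm. Sections 4 and 5.1 hold as written for densities with respect to any $\sigma$-finite measure, which we use for Gaussian data. Applying a Markov kernel to a signed density never increases its norm.

Let $\mathrm{mv}(\pi,\pi')$ be the least number of one element moves that turn $\pi$ into $\pi'$. This metric equals the least number of genes whose deletion makes the two partitions equal. Indeed, the partitions agree on the unmoved genes, and deleted genes can be put in place one at a time. The *error* of a consensus is

$$\mathrm{err}(\pi)=\mathrm{mv}(\pi,\pi^*)/n.$$

For an observation $V$ on a gene, put $\psi_c(V)=\Pr(Z=c\mid V)$ and $\beta(V)=1-\mathbb E\max_c\psi_c(V)$. The Bayes error of the model is $\beta=\beta(X)$. It limits every input clustering, the median partition, and every other consensus.

**Lemma 1.** *Every procedure that sees the profiles, even one that knows the model, has $\mathbb E\,\mathrm{err}\ge\beta-\sqrt{q\ln(n+1)/(2n)}$.*

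**Proof.** Condition on the profiles $X^1,\ldots,X^n$ and on the output. The classes of the genes remain independent. There are at most $(n+1)^q$ partial matchings of classes to output blocks. For each, the number of genes lying in the block matched to their class is a sum of independent indicators, with mean at most $\sum_i\max_c\psi_c(X^i)$. By Hoeffding's lemma, the expected maximum over matchings exceeds this bound by at most $\sqrt{nq\ln(n+1)/2}$. That maximum is at least the number of unmoved genes. □

We need two standard facts. The first is the inequality of Cover and Hart [7], which follows from $1-a^2\le2(1-a)$:

$$\mathbb E[1-\psi_Z(V)]=1-\mathbb E\sum_c\psi_c(V)^2\le2\beta(V).\tag{1}$$

The left side is also the probability that two classes drawn independently from the posterior differ. Second, if $A$ and $B$ are joint densities of a pair $(V,Y)$, then

$$\mathbb E_{V\sim A}\|A(\cdot\mid V)-B(\cdot\mid V)\|\le2\|A-B\|.\tag{2}$$

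To see this, write $A(v)[A(y\mid v)-B(y\mid v)]$ as $[A(v,y)-B(v,y)]+[B(v)-A(v)]B(y\mid v)$. Conditional densities may be defined arbitrarily where $B(v)=0$.

## 3. Consensus under Unknown Reliability

Fix $0<\gamma\le1$ and a *background* distribution $u_p$ for each experiment. A model is *$\gamma$-noisy* if

$$\mu_{cp}\ge\gamma u_p\quad\text{for all }c,p.$$

With uniform $u_p$, this allows an arbitrary experiment, after which each gene is moved to a random block with probability $\gamma$. It is a version of the noise in [1] with independent moves. In this case the input partitions need no labels: numbering their blocks at random merely permutes the outcomes. Another example is a point mass $u_p$ on the outcome "missing", which describes values lost at random.

**CONSENSUS UNDER UNKNOWN RELIABILITY (CUR):** *Given $q$, $\gamma$, the backgrounds, and the profiles of $n$ genes from an unknown $\gamma$-noisy model with at most $q$ classes, find a partition of small expected error.*

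**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for $0<\varepsilon<1$ and*

$$n\ge kL\log(2kL)\,\big(2q/(\gamma\varepsilon)\big)^{C_\eta},$$

*Algorithm 1 below solves **CUR** with*

$$\mathbb E\,\mathrm{err}\le\Big(\frac{2}{\eta\gamma}+5\Big)\beta+\varepsilon.\tag{3}$$

*No procedure guarantees $A\beta+o(1)$ as $n\to\infty$ with $A<1/\gamma$, even for $q=L=2$ and uniform backgrounds.*

Taking $\eta=2/3$ gives a factor of at most $8/\gamma$.

Earlier guarantees require more of the sources. Topchy et al. [8] prove convergence of a consensus as the number of suitably perturbed copies of the truth grows. For latent class models, identification and spectral estimation use rank or genericity conditions [9,10]. Under a mild separation condition, estimating the parameters can take $\exp(\Omega(q))$ samples [11]. Aragam et al. [12] consistently estimate the Bayes partition of a nonparametric mixture under regularity and separation conditions.

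For repetitions of one experiment, $2q-1$ repetitions are necessary and sufficient to identify every model [13,14], and identifiable models can be estimated consistently [15]. For spherical Gaussians, estimating the means from polynomially many samples requires separation of order $\sqrt{\log q}$ [16]; see [17] for algorithms at that separation. Density estimation needs no separation [18,19,20], but classifying genes by an accurately fitted model can fail badly, as Lemma 8 shows. We know of no earlier constant-factor bound relative to the Bayes error, from polynomially many samples, in the generality of Theorem 1.

## 4. Removing Noise

Let $0<\eta<1$ and $s=\eta\gamma$. To *sharpen a $\gamma$-noisy model by $\eta$* is to keep its weights and replace each $\mu_{cp}$ by

$$\mu^\sharp_{cp}=\frac{\mu_{cp}-su_p}{1-s}.$$

Write $P^\sharp$ for the law of the sharpened model and $Y$ for its profile. We recover the joint distribution of $(Z,X)$ by replacing each $Y_p$, independently with probability $s$, by a draw from $u_p$.

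**Theorem 2.** *Let $P,Q$ be the laws of two $\gamma$-noisy models with the same backgrounds and at most $q$ classes each. Let $j$ be the least integer with $(24/25)^j\le1-\eta$, and put $\theta=4^{-j}$. After both models are sharpened by $\eta$,*

$$\|P^\sharp-Q^\sharp\|\le8q\,\|P-Q\|^{\theta}.\tag{4}$$

The closest results concern population recovery, where the noiseless classes are point masses [21,22,23,24]. We borrow two ideas from that work: analytic continuation in a noise parameter [21,24], and suppression of distant classes [22,23]. Here the classes are arbitrary product distributions. We use half of the experiments to select a reference class, and interpolate toward that class in the other half.

The proof rests on two lemmas about the squared Hellinger distance,

$$h(\mu,\nu)=1-\int\sqrt{\mu\nu}=\tfrac12\int(\sqrt\mu-\sqrt\nu)^2.$$

**Lemma 2.** *For probability densities $\mu,\nu$, a complex number $z$, and $a=|z|+|1-z|$,*

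$$\|z\mu+(1-z)\nu\|\le1+(a^2-1)\,h(\mu,\nu).$$

**Proof.** Expanding the squares and using $|z+(1-z)|^2=1$ gives the pointwise identity

$$|z\mu+(1-z)\nu|^2+(a^2-1)\mu\nu=(|z|\mu+|1-z|\nu)^2.$$

Integrate the plane vector $\big(|z\mu+(1-z)\nu|,\sqrt{(a^2-1)\mu\nu}\big)$ and apply the triangle inequality. With $h=h(\mu,\nu)$, we get

$$\|z\mu+(1-z)\nu\|^2+(a^2-1)(1-h)^2\le a^2.$$

The squared norm is therefore at most $1+2(a^2-1)h$. □

**Lemma 3.** *If $\mu,\nu\ge\gamma u$, then $h(\mu,\nu)\le h(\mu^\sharp,\nu^\sharp)\le h(\mu,\nu)/(1-\eta)^2$.*

**Proof.** Cauchy–Schwarz gives $\sqrt{\mu\nu}\ge(1-s)\sqrt{\mu^\sharp\nu^\sharp}+su$, which implies the first inequality. Since $su\le\eta\mu$, we have $\mu^\sharp\ge(1-\eta)\mu/(1-s)$, and likewise for $\nu$. Hence, wherever $\mu+\nu>0$,

$$(\sqrt{\mu^\sharp}-\sqrt{\nu^\sharp})^2=\frac{(\mu-\nu)^2}{(1-s)^2(\sqrt{\mu^\sharp}+\sqrt{\nu^\sharp})^2}\le\frac{(\sqrt\mu-\sqrt\nu)^2}{(1-s)(1-\eta)}.$$

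Integrate and use $s\le\eta$. □

**Proof of Theorem 2.** Suppose first that $\eta\le1/25$. List the classes of both models together, so that $P-Q=\sum_c\alpha_c\bigotimes_p\mu_{cp}$, with at most $2q$ terms and $\sum_c|\alpha_c|=2$. Put $h_p(c,r)=h(\mu_{cp},\mu_{rp})$. For a set $S$ of experiments define

$$B(S)=\sum_{c,r}|\alpha_c|\prod_{p\in S}(1+h_p(c,r))\prod_{p\notin S}(1-h_p(c,r)).$$

For uniformly random $S$, the product over all $p$ has mean 1, so $\mathbb EB(S)\le4q$. Hence there are complementary sets $S_1,S_2$ with $B(S_1)+B(S_2)\le8q$.

Let $D_0=P-Q$. Obtain $D_1$ by sharpening the experiments in $S_1$, and $D_2=P^\sharp-Q^\sharp$ by also sharpening those in $S_2$. We show that

$$\|D_i\|^2\le8q\,\|D_{i-1}\|,\qquad i=1,2.\tag{5}$$

Fix $i$ and put $S=S_i$. Write $x$ for the outcomes outside $S$ and $y$ for those in $S$. Let $R_c(x)$ be the density of class $c$ outside $S$, which is the same in $D_{i-1}$ and $D_i$. Let $r(x)$ be the first class maximizing $R_c(x)$. Define

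$$F_z(x,y)=\sum_c\alpha_cR_c(x)\prod_{p\in S}\Big(z\mu^\sharp_{cp}(y_p)+(1-z)\mu^\sharp_{r(x)p}(y_p)\Big).$$

This is a polynomial in $z$, and $F_1=D_i$.

*Real $z$.* Let $0\le z\le24/25$ and $\kappa=z/(1-s)\le1$. For fixed $x$ and $p\in S$, the function

$$\rho=(1-z)\mu^\sharp_{r(x)p}-\kappa su_p$$

has integral $1-\kappa$. It is nonnegative, because $z\le1-\eta$ and

$$\rho\ge\frac{\gamma u_p}{1-s}\big[(1-z)(1-\eta)-z\eta\big]=\frac{\gamma u_p}{1-s}(1-\eta-z).$$

Consider the kernel that keeps outcome $p$ with probability $\kappa$, and otherwise redraws it with density proportional to $\rho$. For every $c$, it maps $\mu_{cp}$ to

$$\kappa\mu_{cp}+\rho=z\mu^\sharp_{cp}+(1-z)\mu^\sharp_{r(x)p}.$$

These kernels depend on $x$ but not on $c$. Applied independently to all $p\in S$, they map $D_{i-1}$ to $F_z$. Therefore

$$\|F_z\|\le\|D_{i-1}\|\qquad(0\le z\le24/25).\tag{6}$$

*Complex $z$.* Suppose $|z|+|1-z|\le4/3$. Since $\frac79\left(\frac{25}{24}\right)^2<1$, Lemmas 2 and 3 give

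$$\|z\mu^\sharp_{cp}+(1-z)\mu^\sharp_{rp}\|\le1+h_p(c,r).$$

By the choice of $r(x)$ and the first inequality of Lemma 3,

$$\int_{\{x:\,r(x)=r\}}R_c\le\int\sqrt{R_cR_r}\le\prod_{p\notin S}(1-h_p(c,r)).$$

Summing over $c$ and $r$, we obtain

$$\|F_z\|\le B(S)\le8q\qquad(|z|+|1-z|\le4/3).\tag{7}$$

*Continuation.* Put $z(v)=\frac6{25}(v+2+v^{-1})$ and $g(v)=\int\mathrm{sign}(D_i)\,F_{z(v)}$. The function $g$ is analytic for $v\ne0$. On $|v|=1$ we have $z(v)\in[0,24/25]$, so (6) applies. On $|v|=9/4$,

$$|z|+\Big|z-\frac{24}{25}\Big|=\frac6{25}\cdot\frac{|v+1|^2+|v-1|^2}{|v|}=\frac{97}{75}.$$

Thus $|z|+|1-z|\le\frac{97}{75}+\frac1{25}=\frac43$ there, and (7) applies. Finally, $z(3/2)=1$, so $g(3/2)=\|D_i\|$. Since $3/2$ is the geometric mean of the two radii, Hadamard's three-circle theorem gives (5). Its two instances yield

$$\frac{\|P^\sharp-Q^\sharp\|}{8q}\le\Big(\frac{\|P-Q\|}{8q}\Big)^{1/4}.\tag{8}$$

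For general $\eta$, write $\mu=\gamma u+(\mu-\gamma u)$. Sharpening multiplies the first part by $1-\eta$ and renormalizes. The result is noisy at the new rate $(1-\eta)\gamma/(1-\eta\gamma)$. Thus sharpening by $\eta$ is the same as $j$ successive sharpenings by $1-(1-\eta)^{1/j}\le1/25$, each at the current rate. Applying (8) $j$ times proves (4). □

The restriction $\eta<1$ is necessary. Fix $\gamma<1$ and take two one-class models with binary outcomes and uniform backgrounds. Let their noiseless experiments give one specified outcome with probabilities $0$ and $1/k$, respectively. The noiseless laws are at distance more than 1, while by Pinsker's inequality the noisy laws are at distance $O(1/\sqrt{\gamma k})$.

## 5. Finding the Consensus

A sharpened profile has information to spare: a random fraction $s$ of its entries can be left out without raising the average Bayes error above $\beta$. The remaining entries then predict how the gene's class behaves in the omitted experiments. These predictions depend only on the law, so they can be estimated even when the classes are not identifiable. Redundant views are used in a related way in co-training [25].

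### 5.1. *Labels from Omitted Experiments*

We turn predictions into labels by correlated sampling [26], in its Poisson process form [27]. Take a Poisson process of points $(\omega,\tau)$ with intensity $d\omega\,d\tau$, where $\tau>0$. For a probability density $A$, let $W(A)$ be the first coordinate of the point minimizing the score $\tau/A(\omega)$. The scores form a unit-rate Poisson process with independent marks of density $A$, so $W(A)$ has density $A$. The next lemma is standard.

**Lemma 4.** *$\Pr(W(A)\ne W(B))\le\|A-B\|$. If $B\ge\lambda A$, this probability is at most $1-\lambda$.*

**Proof.** A point $(\omega,\tau)$ with $A(\omega),B(\omega)>0$ wins for both densities exactly when a region of measure $\tau J(\omega)$ is empty, where

$$J(\omega)=\int\max\Big(\frac{A(\omega')}{A(\omega)},\frac{B(\omega')}{B(\omega)}\Big)d\omega'.$$

Integrating $e^{-\tau J(\omega)}$, we find a common winner with probability $\int d\omega/J(\omega)$. This is at least $\int\min(A,B)\big/\int\max(A,B)\ge1-\|A-B\|$. If $B\ge\lambda A$ with $\lambda>0$, both terms of the maximum are at most $B(\omega')/(\lambda A(\omega))$. Hence $1/J\ge\lambda A$. □

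Let $T_1,\ldots,T_t$ be disjoint sets of experiments. For a law $Q$, let $Q_j(\cdot\mid y)$ be the conditional density of the outcomes in $T_j$ given the other outcomes $y_{-T_j}$. Use an independent Poisson process for each $j$, shared by all genes, and define the *label*

$$\ell(y)=\big(W_1(Q_1(\cdot\mid y)),\ldots,W_t(Q_t(\cdot\mid y))\big).\tag{9}$$

**Lemma 5.** *Let $(Z,Y)$ follow any latent class model, with law $P$, and let $\ell$ be built from $Q$. There are class labels $\ell_c$ and a set $G$ of classes, determined by the model, the sets $T_j$ and the Poisson processes, such that the labels of the classes in $G$ are distinct, and*

$$\Pr(Z\notin G)=\beta(Y_{T_1\cup\cdots\cup T_t}),\qquad\Pr(\ell(Y)\ne\ell_Z)\le2\sum_j\beta(Y_{-T_j})+2t\|P-Q\|.$$

**Proof.** Let $P_{c,T}$ be the marginal of $P_c$ on $T$, and put $\ell_c=(W_j(P_{c,T_j}))_j$. This label is distributed as the outcomes of class $c$ on $T_1\cup\cdots\cup T_t$. Let $f$ be the Bayes classifier for those outcomes, and put $G=\{c:f(\ell_c)=c\}$. The assertions about $G$ follow.

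By independence given the class,

$$P_j(\cdot\mid Y)=\sum_c\psi_c(Y_{-T_j})P_{c,T_j}\ge\psi_Z(Y_{-T_j})P_{Z,T_j}.$$

By Lemma 4 and (1), $W_j(P_j(\cdot\mid Y))$ differs from $W_j(P_{Z,T_j})$ with probability at most $2\beta(Y_{-T_j})$. By Lemma 4 and (2), it differs from $W_j(Q_j(\cdot\mid Y))$ with probability at most $2\|P-Q\|$. Sum over $j$. □

### 5.2. *A Factor-$O(1/\gamma)$ Approximation*

**Algorithm 1.** Sharpen-and-Leave-Out (SLO)

Given an instance of **CUR**, a parameter $\eta$ and a training size $m$, put $s=\eta\gamma$ and $t=\lceil1/s\rceil$.

(1) Fit a $\gamma$-noisy model with at most $q$ classes to the first $m$ genes. Call its law $Q$, and sharpen it by $\eta$.

(2) Assign each experiment independently and uniformly to one of the sets $T_1,\ldots,T_t$. Build the label function (9) from $Q^\sharp$.

(3) For each gene, draw $\hat Y$ from the fitted conditional distribution of the sharpened profile given the gene's profile $X$.

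(4) Co-cluster the genes with equal labels $\ell(\hat Y)$.

Theorem 1 follows from three lemmas. They treat the consensus, the fit and the lower bound.

**Lemma 6.** *Whichever model is fitted in Step 1, put $\Delta=\|P^\sharp-Q^\sharp\|$. Conditionally on the fit,*

$$\mathbb E\,\mathrm{err}\le(2t+3)\beta+(2t+1)\Delta+m/n.$$

**Proof.** Let $(Z,Y)$ follow the true sharpened model. The set $T_j$ contains each experiment independently with probability $1/t\le s$. Given $T_j$ and $Y_{-T_j}$, fill in the omitted outcomes from the backgrounds, and add further background noise to bring the total rate to $s$. Jointly with $Z$, the result is distributed as $X$. Applying the Bayes classifier to it shows that

$$\beta(Y)\le\mathbb E_{T_j}\beta(Y_{-T_j})\le\beta.\tag{10}$$

Apply Lemma 5 to $P^\sharp$ and $Q^\sharp$, and average over the sets $T_j$. We get

$$\Pr(Z\notin G)\le\beta,\qquad\Pr(\ell(Y)\ne\ell_Z)\le2t(\beta+\Delta).\tag{11}$$

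Now take a gene $(Z,X)$ not used in the fit. Draw $(\tilde Z,\tilde Y)$ from the true conditional distribution of $(Z,Y)$ given $X$, conditionally independently of $Z$. This pair is distributed as $(Z,Y)$, and $\Pr(\tilde Z\ne Z)\le2\beta$ by (1).

The true and fitted joint densities of $(X,Y)$ are at distance $\Delta$, since they use the same noise kernel. By (2), we can couple $\hat Y$ and $\tilde Y$ so that they differ with probability at most $\Delta$. Consequently $Z\in G$ and $\ell(\hat Y)=\ell_Z$, except with probability at most

$$\beta+2\beta+\Delta+2t(\beta+\Delta).$$

The output agrees with $\pi^*$ on the genes with these two properties. Move all the other genes, and the first $m$. □

For the fit we use the minimum distance estimate [28, Ch. 6]. Given $N$ candidate densities $Q_1,\ldots,Q_N$ and $m$ independent samples from $P$, it selects a candidate $Q$ with

$$\mathbb E\|P-Q\|\le3\min_i\|P-Q_i\|+O\big(\sqrt{\log(2N)/m}\big).\tag{12}$$

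**Lemma 7.** *For $0<\delta<1$, Step 1 can achieve $\mathbb E\|P-Q\|\le\delta$ with $m=O\big(qkL\,\delta^{-2}\log(2qkL/\delta)\big)$.*

**Proof.** Write $\mu_{cp}=\gamma u_p+(1-\gamma)\lambda_{cp}$. Restrict the probability vectors $w$ and $\lambda_{cp}$ to multiples of $1/H$, where $H=\lceil6(kL+q)/\delta\rceil$. This leaves at most $(H+1)^{q(kL+1)}$ models, all $\gamma$-noisy. Rounding the true parameters gives one whose law is within $(kL+q)/H\le\delta/6$ of $P$. Apply (12). □

Choose $\delta$ so that $8q(2t+1)\delta^\theta=\varepsilon/2$. Theorem 2 and Jensen's inequality give $(2t+1)\mathbb E\Delta\le\varepsilon/2$. For large enough $C_\eta$, the hypothesis on $n$ gives $m/n\le\varepsilon/2$. Since $2t+3\le2/(\eta\gamma)+5$, Lemma 6 proves (3).

**Lemma 8.** *There are two $\gamma$-noisy models with binary outcomes, uniform backgrounds and the same law, whose Bayes errors are $0$ and $\gamma/2$. The expected errors of any procedure on the two models add up to at least $1/2-o(1)$.*

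**Proof.** The first model has one class and uniform outcomes. The second has two equally likely classes. Its first experiment reports the class, except that with probability $\gamma$ it reports a uniform outcome. Its other experiments are uniform.

Both laws are uniform, so the two models can be coupled to give the same profiles and the same output. Their true partitions are $n/2-o(n)$ moves apart in expectation. Apply the triangle inequality. □

A guarantee $A\beta+o(1)$ therefore requires $A\gamma/2\ge1/2$. This completes the proof of Theorem 1. If the first model is true, the second fits the law perfectly, yet its Bayes classifier can misplace half of the genes. This is why Steps 2–4 are needed.

Those steps take expected polynomial time, counting arithmetic operations and elementary random draws. In Step 3, draw a fitted class from its posterior, and then draw the coordinates independently. In (9), every density $A=Q^\sharp_j(\cdot\mid y)$ is an explicit mixture of the $q$ fitted class marginals. Hence $A\le q\bar A$, where $\bar A$ is their average; where the conditional is undefined, take $A=\bar A$. Generate the Poisson points in increasing order of $\tau/\bar A(\omega)$, and stop when this exceeds $q$ times the best score. The winning score is exponential with mean 1, so $O(q)$ points are examined on average.

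### 5.3. *Efficacy of the Consensus*

No test can detect that two classes with identical behavior have been merged. We can, however, test whether classes have been split.

Fix the sets $T_j$ and the function $\ell$. Consider the views $V_0=X$ and $V_j=Y_{-T_j}$ for $1\le j\le t$. When $Y$ has law $A$, let $Y'$ be a conditionally independent copy of $Y$ given $V_j$, and put $I_j(A)=\Pr(\ell(Y)\ne\ell(Y'))$. The *instability*

$$I=\sum_{j=0}^tI_j(Q^\sharp)$$

can be estimated by simulating the fitted model.

**Claim 1.** *There is a function $\varphi$ on the true classes such that a new gene has $\ell(\hat Y)\ne\varphi(Z)$ with probability at most $I+(2t+3)\Delta$. Moreover, averaging over Step 2,*

$$\mathbb EI\le(t+1)(4t+2)(\beta+\Delta).$$

**Proof.** Couple $(V_j,Y)$ under the two laws, and then couple $Y'$ using (2). This gives $|I_j(P^\sharp)-I_j(Q^\sharp)|\le2\Delta$.

In the true model, let $Y^*$ be a conditionally independent copy of $Y$ given $Z$. Change $Y$ into $Y^*$ one set $T_j$ at a time. The two profiles at step $j$ are independent and identically distributed given $Z$ and their common view $V_j$. The probability that their labels agree is the mean sum of squares of the conditional label probabilities. By Jensen's inequality, dropping $Z$ from the conditioning cannot increase it. So the labels differ with probability at most $I_j(P^\sharp)$.

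Fix the best value of $\ell(Y^*)$ for each class and call it $\varphi$. Then $\Pr(\ell(Y)\ne\varphi(Z))\le\sum_{j\ge1}I_j(P^\sharp)$. By (2), $\Pr(\ell(\hat Y)\ne\ell(Y))\le I_0(P^\sharp)+\Delta$. The first assertion follows.

For the second, draw $(Z,Y)$ and $(Z',Y')$ independently given $V_j$. By (1) and (10), the classes differ with probability at most $2\beta$. By (11), $\mathbb EI_j(P^\sharp)\le2\beta+4t(\beta+\Delta)$. Add $2\Delta$ and sum over $j$. □

Thus, for an accurate fit, small instability means that the blocks of the consensus are nearly unions of true classes. Large average instability means, by Lemma 1, that no method can recover the classes with error much below $\mathbb EI/t^2$.

## 6. Repeated Experiments

We now drop the assumption of background noise. Suppose instead that one experiment is repeated $k$ times with a common naming of its outcomes, so that $\mu_{cp}=\mu_c$. The weights and the distributions $\mu_c$ are arbitrary.

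### 6.1. *Logarithmically Many Repetitions*

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon<1$, $k\ge C\log(2q/\varepsilon)$ and $n\ge L\log(2kL)(2q/\varepsilon)^C$, a consensus of $k$ repetitions with $\mathbb E\,\mathrm{err}\le3\beta+\varepsilon$ can be computed from $q$, $\varepsilon$ and the profiles.*

**Proof.** Write $P^{(N)}=\sum_cw_c\mu_c^{\otimes N}$, and define $Q^{(N)}$ likewise for a fitted model with at most $q$ classes. The distance $d_N=\|P^{(N)}-Q^{(N)}\|$ is nondecreasing in $N$.

From each of the two models form an auxiliary model with $4k$ repetitions, each missing independently with probability $4/5$. These are $4/5$-noisy, with backgrounds concentrated on "missing". The distance between their laws is $\mathbb Ed_N$ for $N\sim\mathrm{Bin}(4k,1/5)$. By Hoeffding's inequality, it is at most $d_k+2e^{-k/50}$.

Sharpening by $3/4$ changes the missing rate to $1/2$. The distance becomes $\mathbb Ed_N$ for $N\sim\mathrm{Bin}(4k,1/2)$, which is at least $d_{2k}/2$. Theorem 2 gives, with an absolute constant $\theta>0$,

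$$d_{2k}\le16q\,(d_k+2e^{-k/50})^\theta.\tag{13}$$

Apply Lemma 5 to $P^{(2k)}$ and $Q^{(2k)}$, with $t=1$ and $T_1=\{k+1,\ldots,2k\}$. The label depends only on the first $k$ outcomes, which we observe. Both Bayes errors in the lemma equal $\beta$. If the fit uses $m$ genes, co-clustering equal labels therefore gives

$$\mathbb E\,\mathrm{err}\le3\beta+2\,\mathbb Ed_{2k}+m/n.\tag{14}$$

Choose $\delta$ with $32q(3\delta)^\theta=\varepsilon/2$. The grid of Lemma 7 now has only $q(L+1)$ coordinates, so $m=O(qL\delta^{-2}\log(2qkL/\delta))$ genes give $\mathbb Ed_k\le\delta$. For large $C$, we have $e^{-k/50}\le\delta$ and $m/n\le\varepsilon/2$. Combine (13), (14) and Jensen's inequality. □

The number of repetitions cannot be reduced to order $\log q/\log\log q$.

**Lemma 9.** *For every $k\ge3$ there is a family of models with $k$ repetitions, $q=k^{\Theta(k)}$ classes and $\beta\le1/(2k)$, such that every procedure has*

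$$\mathbb E\,\mathrm{err}\ge\tfrac12\big(1-\sqrt{2/k+q/n}\big)$$

*on some member of the family.*

**Proof.** Take a field $\mathbb F$ with $k^3\le|\mathbb F|\le2k^3$, and a family $\sigma=(\sigma_a)_{a\in\mathbb F}$ of permutations of $\mathbb F$. The classes are the polynomials $f$ of degree less than $k$, with equal weights. A repetition reports $(a,\sigma_a(f(a)))$ for uniform $a$.

The values of a random class at up to $k$ distinct points are independent and uniform, so the law does not depend on $\sigma$. The values at $k$ distinct points determine the class, so $\beta\le\binom k2/|\mathbb F|\le1/(2k)$.

Generate the genes with identity permutations. Then choose $\sigma$ uniformly, and draw a second class for each gene from its posterior under $\sigma$. Consider two genes with the same first class. If their $2k$ evaluation points are distinct, their second classes are independent and uniform. They therefore share a second class with probability at most $(\binom{2k}2+1)/|\mathbb F|\le2/k$.

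Let $n_{ff'}$ count the genes with first class $f$ and second class $f'$. Then

$$\mathbb E\sum_f\max_{f'}n_{ff'}\le\Big(q\,\mathbb E\sum_{f,f'}n_{ff'}^2\Big)^{1/2}\le n\sqrt{q/n+2/k}.$$

The left side bounds the expected number of genes that can stay unmoved between the two true partitions. The triangle inequality and averaging over $\sigma$ finish the proof. □

### 6.2. *Gaussian Expression Levels*

A Gaussian measurement can be split into any number of weaker repetitions. The condition on $k$ then disappears.

**Corollary 1.** *Let the profiles be drawn from any mixture of at most $q$ Gaussians $N(\xi_c,I)$ in $\mathbb R^d$, with Bayes error $\beta$. For an absolute constant $C$ and $0<\varepsilon<1$, if $n\ge d(2q/\varepsilon)^C$, a partition with $\mathbb E\,\mathrm{err}\le3\beta+\varepsilon$ can be found without knowing the means or the weights.*

**Proof.** Take $\delta$ as in Theorem 3 and $k=\lceil50\ln(1/\delta)\rceil$. Draw independent $G_1,\ldots,G_k\sim N(0,kI)$ with average $\bar G$. Given the class, the vectors $X+G_p-\bar G$ are independent with law $N(\xi_c,kI)$. Their average is $X$, so this transformation preserves both Bayes errors and distances between mixtures. Thus (13) and (14) apply, and it remains to fit a Gaussian mixture within expected distance $\delta$.

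For each of the $q^{m_0}$ assignments of the first $m_0$ genes to classes, form the mixture with the empirical weights and means. Since $\|N(\xi,I)-N(\xi',I)\|\le|\xi-\xi'|$, the true assignment gives expected distance at most $\sqrt{q/m_0}+\sqrt{qd/m_0}$. Take $m_0=O(qd/\delta^2)$, and select a candidate by (12) using $O(m_0\log(2q)/\delta^2)$ further genes. □

## 7. Discussion and Future Work

For conditionally independent experiments with known background noise, ignorance of the model costs a factor $\Theta(1/\gamma)$ in classification error, and polynomially many genes suffice to attain it. The noise helps because classes that survive it must be recorded redundantly in the sharpened experiments. By Theorem 2, that redundancy can be observed at polynomial cost.

Two limitations matter for applications. First, our fit takes exponential time. Lemma 6 accepts any fitting method that returns a $\gamma$-noisy model, but fitting general mixtures of product distributions faces statistical query lower bounds [19]. Second, the exponents are large. The choice $\eta=1/25$ gives $\theta=1/4$ and the factor $50/\gamma+5$. The smaller factors, including those of Section 6, come with far smaller $\theta$. None of these bounds is informative for a few hundred genes.

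As $\gamma\to0$, the best factor lies between $1/\gamma$ and $(2+o(1))/\gamma$, and we do not know its leading constant. We also do not know whether the backgrounds must be given. For repeated experiments, a factor of $\log\log q$ separates Theorem 3 from Lemma 9.
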